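# A short proof of the extraneous-edge theorem for causal discovery with missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete records are often handled by discarding, in each conditional independence test, the records that lack a variable of that test. Unless values are missing completely at random, this can make non-adjacent variables look adjacent. The main theorem of Tu et al. (2018) locates the cause: if deletion destroys every independence between two non-adjacent variables, then a missingness indicator involved in one of these tests is a common child of the two, or descends from one. In this paper, we prove the theorem by writing down the Markov factorization for one explicit conditioning set. The proof uses no paths, no case distinction and no faithfulness assumption, and it permits self-masking. We also show that the Missing Value PC (MVPC) algorithm built on the theorem can overlook an extraneous edge, and that our conditioning set supplies the test that removes it.

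## 1 Introduction

Constraint-based causal discovery infers a graph from Conditional Independence (CI) relations. The PC algorithm (Spirtes et al., 2000), for example, removes the edge between $X$ and $Y$ once it finds a set $\mathbf Z$ with $X\perp\!\!\!\perp Y\mid\mathbf Z$. When entries are missing, each test can be run on the records in which $X$, $Y$ and $\mathbf Z$ are all present. This is Test-wise Deletion PC (TD-PC). The retained records form a selected sample, and selection can create dependence.

Tu et al. (2018) analyse the resulting errors in two propositions. The first says that deletion creates no false independence. The second, which we call the *extraneous-edge theorem*, says that deletion can spoil all separating sets of a pair only through a common child of that pair. It is their main theoretical result, and it determines which edges MVPC corrects.

The difficulty in proving it is that the selection changes with the test. Adding a variable to $\mathbf Z$ in order to block one path also conditions on its missingness indicator, and this may open another path. We avoid the difficulty by fixing the conditioning set at the outset: it contains every other variable except the common children of $X$ and $Y$ and their descendants. Our contributions are:

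- *We derive the extraneous-edge theorem from one factorization (Section 3).* The proof needs only the Markov condition and that indicators have no children. It also names the separating set for which the conclusion holds.
- *We prove that MVPC with one added step is correct when its tests are exact (Section 4).* The step tests our conditioning set.
- *We delimit these results by three examples (Section 5).* The conclusion of the theorem cannot be required of every separating set, edges between indicators must be excluded, and MVPC can fail without the added step.

## 2 Related work

We review the existing analyses of test-wise deletion and then the sources of our technique.

**Test-wise deletion.** Strobl et al. (2018) treat deletion as selection bias. Their Lemma 1 shows that conditioning on further indicators leaves open paths open. Tu et al. (2018) argue for the extraneous-edge theorem by passing from dependence to an open path. They distinguish whether an indicator lies on the path or below one of its colliders, and exclude longer paths by conditioning on one more node. That argument does not follow the paths which the new node and its indicator open. Indeed, the open path with a single inner node that it asserts for every $\mathbf Z$ need not exist (Section 5.1).

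Witte et al. (2021) characterize when TD-PC recovers the whole equivalence class, in terms of the existence of admissible separators. Qiao et al. (2024) extend the analysis of Tu et al. to indicators whose only parent is their own variable. Another route is the inducing-path criterion for a fixed selection set (Richardson and Spirtes, 2002). Applied with all indicators selected, and combined with the lemma of Strobl et al., it places *some* indicator at or below a common child. This rests on a substantial theorem, and it does not yet tie the indicator to a separating set.

**Factorization on ancestral sets.** Our tools are classical. Restricting the Markov factorization to an ancestral set and splitting the product in two is the idea behind the moralization criterion of Lauritzen et al. (1990). Didelez et al. (2010) use such graphical reasoning for outcome-dependent sampling. For complete data, Pellet and Elisseeff (2008) separate two parents of a common child by leaving common children and their descendants out of the conditioning set. What we add is the observation that this choice of set handles the complete data and the test-wise deleted data at once.

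## 3 Test-wise deletion and its errors

In this section, we fix notation and assumptions, and then prove both propositions of Tu et al. The proof of the second does not use the first.

**Missingness graph.** Following Mohan et al. (2013), let $G$ be a directed acyclic graph on $\mathbf V\cup\mathbf R$. Here $\mathbf V$ is the finite set of substantive variables, and $\mathbf R$ contains a binary indicator $R_i$ for each partially observed $V_i$, with $R_i=0$ when $V_i$ is recorded. There are no latent variables, and we omit the proxy variables.

For $\mathbf K\subseteq\mathbf V$, let $\mathbf R_{\mathbf K}$ be the set of indicators of members of $\mathbf K$. For $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$, test-wise deletion examines

$$X\perp\!\!\!\perp Y\mid\{\mathbf Z,\mathbf R_{\mathbf K}=\mathbf 0\},\qquad \mathbf K=\{X,Y\}\cup\mathbf Z .$$

Such a statement presupposes $P(\mathbf R_{\mathbf K}=\mathbf 0)>0$. We call $\mathbf Z$ a *separating set* if $X\perp\!\!\!\perp Y\mid\mathbf Z$ in the complete data.

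Throughout, the Markov condition holds: the joint density, with respect to a product measure, is

$$\prod_{N\in\mathbf V\cup\mathbf R}p\big(N\mid Pa(N)\big).\tag{1}$$

This covers the Gaussian and binary models of Tu et al. Laws without densities are treated in Section 6.

A path is *open* given a set if none of its non-colliders is in the set and each of its colliders is in the set or has a descendant there. The set *d-separates* two nodes if no path between them is open. Under (1), d-separation implies CI (Lauritzen et al., 1990).

**Assumptions on the missingness.**

**Assumption 1 (Indicators are leaves).** *No indicator has a child in $G$.*

Tu et al. use their assumptions in this form in both of their proofs, and Witte et al. (2021) read them in the same way. Section 5.2 shows that the theorem is false if only deterministic relations between indicators are excluded.

**Assumption 2 (Faithfulness and faithful observability).** *Every CI relation among the nodes of $G$ corresponds to a d-separation. Moreover, $X\perp\!\!\!\perp Y\mid\{\mathbf Z,\mathbf R_{\mathbf K}=\mathbf 0\}$ implies $X\perp\!\!\!\perp Y\mid\{\mathbf Z,\mathbf R_{\mathbf K}\}$.*

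**Assumption 3 (No self-masking).** *No $V_i$ is a parent of $R_i$.*

The main theorem uses only Assumption 1.

**Deletion loses no edges.** We include the first proposition for completeness. Its argument is that of Tu et al. and Strobl et al.

**Proposition 1.** *Under Assumptions 1 and 2, if $X\perp\!\!\!\perp Y\mid\{\mathbf Z,\mathbf R_{\mathbf K}=\mathbf 0\}$, then $X\perp\!\!\!\perp Y\mid\mathbf Z$, and $X$ and $Y$ are not adjacent.*

*Proof.* By Assumption 2, $\mathbf Z\cup\mathbf R_{\mathbf K}$ d-separates $X$ and $Y$. A path open given $\mathbf Z$ would stay open given $\mathbf Z\cup\mathbf R_{\mathbf K}$, since a non-collider has a child and so is not an indicator. Hence $\mathbf Z$ d-separates $X$ and $Y$. ∎

**Where extraneous edges come from.** Fix distinct non-adjacent $X,Y\in\mathbf V$. Let $\mathbf D\subseteq\mathbf V\cup\mathbf R$ consist of the common children of $X$ and $Y$ together with all descendants of these children. Put

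$$\mathbf K_0=\mathbf V\setminus\mathbf D,\qquad \mathbf Z_0=\mathbf K_0\setminus\{X,Y\}.$$

Since $G$ is acyclic, $X,Y\notin\mathbf D$, so $\mathbf K_0=\{X,Y\}\cup\mathbf Z_0$.

**Proposition 2 (Extraneous-edge theorem).** *Under Assumption 1:*

*(a) $\mathbf Z_0$ is a separating set.*

*(b) If no member of $\mathbf R_{\mathbf K_0}$ lies in $\mathbf D$, then $X\perp\!\!\!\perp Y\mid\{\mathbf Z_0,\mathbf R_{\mathbf K_0}=\mathbf 0\}$.*

*In particular, suppose that $X$ and $Y$ are dependent after test-wise deletion given each separating set. Then, for the separating set $\mathbf Z_0$, some variable in $\{X,Y\}\cup\mathbf Z_0$ has an indicator that is a common child of $X$ and $Y$ or a descendant of one.*

*Proof.* Let $\mathbf S$ be any set of indicators outside $\mathbf D$. A parent of a node outside $\mathbf D$ is itself outside $\mathbf D$ and is not an indicator, so it lies in $\mathbf K_0$. Integrating the nodes outside $\mathbf K_0\cup\mathbf S$ out of (1), children before parents, therefore leaves

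$$p(X,Y,\mathbf Z_0,\mathbf S)=\prod_{N\in\mathbf K_0\cup\mathbf S}p\big(N\mid Pa(N)\big).\tag{2}$$

No factor involves both $X$ and $Y$, because they are not adjacent and their common children lie in $\mathbf D$. At $\mathbf S=\mathbf 0$ the product thus has the form $f(X,\mathbf Z_0)\,g(Y,\mathbf Z_0)$, and normalizing gives $X\perp\!\!\!\perp Y\mid\{\mathbf Z_0,\mathbf S=\mathbf 0\}$. Take $\mathbf S=\emptyset$ for (a) and $\mathbf S=\mathbf R_{\mathbf K_0}$ for (b). The last assertion follows from (a) and the contrapositive of (b). ∎

The last assertion is Proposition 2 of Tu et al. Their statement leaves the set $\mathbf Z$ in its conclusion unquantified. The conclusion cannot hold for every separating set (Section 5.1), and we have proved it for an explicit one.

Under faithfulness, $\mathbf Z_0$ is in fact the largest separating set. Conditioning on a member of $\mathbf D$ opens a path $X\to C\leftarrow Y$, so every separating set avoids $\mathbf D$ and is contained in $\mathbf Z_0$.

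As an illustration, take the running example of Tu et al., with edges $X\to Z\to Y$, $X\to W\leftarrow Y$ and $W\to R_y$. Here $\mathbf D=\{W,R_y\}$ and $\mathbf Z_0=\{Z\}$, and the responsible indicator is $R_y$.

## 4 Application: Missing-value PC

Proposition 2 concerns all separating sets, whereas PC tries only sets of current neighbours of $X$ or of $Y$. In this section, we account for that difference.

### 4.1 The algorithm and an added step

MVPC proceeds as follows.

1. Run the skeleton search of TD-PC on $\mathbf V$.
2. For each $R_i$ and $j\ne i$, join $V_j$ to $R_i$ unless test-wise deletion finds them independent given a subset of $\mathbf V\setminus\{V_i,V_j\}$.
3. Flag each edge between substantive variables whose endpoints have a common neighbour in $\mathbf V\cup\mathbf R$.
4. Repeat the PC search for the flagged edges in a corrected distribution.
5. Orient the edges as PC does.

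For Step 4 we take the correction by reweighting, which is based on Theorem 2 of Mohan et al. (2013):

$$p(\mathbf V)=\frac{p(\mathbf V,\mathbf R=\mathbf 0)}{\prod_i P\big(R_i=0\mid Pa(R_i),\,\mathbf R_{Pa(R_i)}=\mathbf 0\big)}.\tag{3}$$

We insert the following after Step 3.

> **Step 3′.** For each unflagged edge between $X,Y\in\mathbf V$, test $X$ against $Y$ given $\mathbf V\setminus\{X,Y\}$ on the complete records. If they are independent, remove the edge and record this separating set.

### 4.2 Correctness with exact tests

**Proposition 3.** *Let Assumptions 1–3 hold, with Assumption 2 also covering the tests of Step 2, and let $P(\mathbf R=\mathbf 0\mid\mathbf V)>0$ almost surely. If every test returns its population answer, then MVPC with Step 3′ returns the Markov equivalence class of the causal graph on $\mathbf V$.*

*Proof.* By Proposition 1, Steps 1 and 3′ remove no true edge and record only separating sets. By Assumption 2, Step 2 keeps every parent of $R_i$. Being a leaf, $R_i$ is independent of all remaining nodes given $Pa(R_i)$. This set excludes $V_i$, so Step 2 can condition on it and discards every non-parent.

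The graph examined in Step 3 thus contains the skeleton of $G$. The endpoints of an unflagged extraneous edge therefore have no common child. For them $\mathbf D=\emptyset$ and $\mathbf Z_0=\mathbf V\setminus\{X,Y\}$, and Step 3′ removes the edge by Proposition 2(b).

By (1), $p(\mathbf V,\mathbf R=\mathbf 0)=p(\mathbf V)\prod_iP(R_i=0\mid Pa(R_i))$. The independence of $R_i$ noted above turns this into (3), whose right side is observable. Step 4 therefore tests CI in the complete data, and by faithfulness it removes no true edge. Two non-adjacent variables are separated by the parents of whichever comes later in a topological order, and these parents remain its neighbours. Hence Step 4 removes every flagged extraneous edge.

Step 5 receives the true skeleton and, by faithfulness, a d-separating set for each non-adjacent pair. On such input the orientation rules of PC return the Markov equivalence class (Meek, 1995a). ∎

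Proposition 3 is a population statement. We make no claim about particular finite-sample tests or density estimators.

## 5 Examples

In each example all nodes are binary, and the conditional probabilities $P(N=0\mid Pa(N))$ are drawn independently and uniformly from $(0,1)$. The law is then positive, so no indicator is a function of the others. It is almost surely faithful (Meek, 1995b).

Moreover, almost surely, for every pattern $\mathbf r$, independence given $\{\mathbf Z,\mathbf R_{\mathbf K}=\mathbf r\}$ holds exactly when $\mathbf Z\cup\mathbf R_{\mathbf K}$ d-separates the tested pair. To see this, note that the independence is a system of polynomial equations in the parameters. Without d-separation, a faithful law violates the system for some pattern, and relabelling the values of the indicators moves that pattern to $\mathbf r$. The system is therefore nontrivial, and its solutions form a null set.

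So Assumption 2 holds, also for the tests of Step 2, and we can read every test off the graph. None of the examples has self-masking.

### 5.1 The conclusion can fail for a smaller separating set

Let $\mathbf V=\{X,Y,W\}$, with edges

$$X\to W\to R_x\leftarrow Y,\qquad X\to R_w\leftarrow Y .$$

Both $\emptyset$ and $\{W\}$ are separating sets. Deletion opens the first path for $\mathbf Z=\emptyset$ and the second for $\mathbf Z=\{W\}$, so the hypothesis of the theorem holds. Here $\mathbf D=\{R_w\}$, and the conclusion holds for $\mathbf Z_0=\{W\}$. It fails for $\mathbf Z=\emptyset$, where the only indicator involved is $R_x$ and the only open path has two inner nodes.

### 5.2 Edges between indicators must be excluded

Let $\mathbf V=\{X,Y,C\}$, with edges

$$X\to C\leftarrow Y,\qquad X\to R_c\to R_x\leftarrow Y .$$

The only separating set is $\emptyset$. Its test conditions on $R_x$ but not on $R_c$, which opens the second path. The hypothesis of the theorem holds, yet $\mathbf D=\{C\}$ contains no indicator.

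### 5.3 MVPC can fail without the added step

Let $\mathbf V=\{X,Y,B,C,W_1,W_2\}$, where only $W_1$ and $W_2$ have missing values. The edges are

$$X\leftarrow W_1\to W_2\to Y,\qquad X\to B\to C\leftarrow Y,\qquad X\to R_{w_i}\leftarrow C\quad(i=1,2).$$

The parents of both indicators are fully observed, so the data are missing at random. By the time TD-PC has tried conditioning sets of size at most two, it has removed the following four edges. Each listed set passes the test and consists of true neighbours of one endpoint.

| Edge | $B-Y$ | $C-X$ | $W_1-Y$ | $W_2-X$ |
|---|---|---|---|---|
| Conditioning set | $\{X\}$ | $\{B,Y\}$ | $\{X,W_2\}$ | $\{W_1,Y\}$ |

A set that removes $X-Y$ must contain some $W_i$, to block $X\leftarrow W_1\to W_2\to Y$. Its test then conditions on $R_{w_i}$. So it must also contain $C$, to block $X\to R_{w_i}\leftarrow C\leftarrow Y$, and $B$, to block $X\to B\to C\leftarrow Y$.

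Such a set has at least three elements. When PC reaches that size, $C$ is no longer adjacent to $X$ and $B$ is no longer adjacent to $Y$, so the set is never tried. The edge $X-Y$ survives Step 1. Its endpoints have no common neighbour, so Step 3 does not flag it, and MVPC as originally specified returns it. Step 3′ removes it.

## 6 Discussion

We consider three variations on the setting of Proposition 2.

**Self-masking.** The proof never asks which variable an indicator belongs to. Proposition 2 therefore holds under arbitrary self-masking, including when $R_i$ has other parents besides $V_i$. Assumption 3 is needed only for learning and undoing the missingness mechanism in Section 4.

**Interacting indicators.** Suppose that indicators may cause one another but cause no substantive variable. Merge each connected component of the subgraph on $\mathbf R$ into one vector-valued leaf, and define $\mathbf D$ in the merged graph. Equation (2) then holds for any set $\mathbf S$ of merged nodes outside $\mathbf D$, and untested indicators can be summed out within their own factors. The theorem follows, with the component of an indicator in place of the indicator.

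**Laws without densities.** If the Markov condition is stated as "d-separation implies CI", the same set works. Every node on a path from $X$ to $Y$ that is open given $\mathbf Z_0\cup\mathbf S$ is a member or an ancestor of a member of $\mathbf K_0\cup\mathbf S$, and hence lies in that set. All inner nodes are then conditioned on, so all are colliders. Since two colliders cannot be consecutive, the path is an edge or has the form $X\to C\leftarrow Y$ with $C\notin\mathbf D$. Both are impossible.

## 7 Conclusion

Once the common children of two non-adjacent variables and their descendants are integrated out, no Markov factor contains both variables. Selecting on any of the remaining indicators preserves this property, which proves the extraneous-edge theorem under fewer assumptions than were originally used. The same conditioning set gives the one extra test that MVPC needs for each unflagged edge. That test uses only complete records, so smaller conditioning sets with the same guarantee would be useful in practice.
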